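# PolarGrad Beyond the Descent Lemma: Optimal Rank Dependence and Momentum Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** PolarGrad updates a matrix along the polar factor of its gradient, scaled by the nuclear norm. Lau, Long and Su proved that it reaches accuracy $\varepsilon$ in $O(r\kappa\log(1/\varepsilon))$ iterations on smooth Polyak–Łojasiewicz functions, where $r$ bounds the gradient rank and $\kappa$ is the condition number. We improve both factors. First, we change only the learning rate. The new rule keeps their guarantee up to constants, and needs $O(r^{3/4}+\sqrt r\,\kappa\log(1/\varepsilon))$ iterations when the Hessian is Lipschitz, without convexity. The exponent $3/4$ is optimal for deterministic polar gradient methods that query the objective only at their iterates. Without Hessian regularity, such methods cannot improve on $r\kappa$. Second, for convex objectives, Nesterov momentum lowers the complexity to $O(\sqrt{r\kappa}\log(1/\varepsilon))$, provided small singular values are treated linearly. This needs no Hessian assumption.

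## 1 Introduction

Many parameters of modern neural networks are matrices, and several optimizers now exploit this structure. Muon [1] replaces a momentum matrix by an approximation of its orthogonal polar factor. The same direction appears in spectral descent [2]. Lau, Long and Su [3] organized such updates into the PolarGrad family, whose basic member is
$$U_kH_k=\mathrm{polar}(G_k),\qquad X_{k+1}=X_k-\gamma_k\,\mathrm{tr}(H_k)\,U_k,\qquad G_k=\nabla f(X_k).\tag{1}$$

Their main result [3, Theorem 3.2] concerns $L$-smooth functions satisfying the $\mu$-Polyak–Łojasiewicz (PŁ) inequality. Put $\kappa=L/\mu$ and $r_k=\operatorname{rank}G_k$. With $\gamma_k=1/(Lr_k)$, each step multiplies the optimality gap by at most $1-1/(r_k\kappa)$. A second bound replaces $r_k$ by $\kappa_{G_k}^2$, the squared condition number of $G_k$. Both follow from the descent lemma, which charges every step for all the curvature it meets. Rates with momentum were left open.

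**Contributions.** We replace the loss by energies that include a norm of the gradient or of the momentum. This gives the following iteration counts, up to absolute constants. The bound of [3] is $r\kappa\log(1/\varepsilon)$ in every row. Here $\varepsilon$ is the relative accuracy and $B$ is the scale-free Hessian constant defined in Section 3.2.

| Smooth PŁ objective | Method | Upper bound | Lower bound |
|---|---|---|---|
| No further assumption | (1), new learning rate | $r\kappa\log\frac1\varepsilon$ | $r\kappa$ |
| Lipschitz Hessian | (1), the same rule | $Br^{3/4}+\sqrt r\,\kappa\log\frac1\varepsilon$ | $\min\{r\kappa,Br^{3/4}\}$ |
| Convex | Momentum, clipped polar factor | $\sqrt{r\kappa}\log\frac1\varepsilon$ | See Proposition 3.6 |

For $\alpha$-Hölder Hessians we find the optimal rank exponent $(2+\alpha)/(2+2\alpha)$. We also obtain an accelerated, rank-free rate with exact polar factors when the momentum matrices are well conditioned.

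**Notation.** Matrices lie in $\mathbb R^{m\times n}$ with $m\ge n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{\rm S}$ for the spectral norm. If $G=\sum_i\sigma_iu_iv_i^\top$ is a compact singular value decomposition (SVD), its polar factor is $\mathrm{msgn}(G)=\sum_iu_iv_i^\top$. In (1), $U_k=\mathrm{msgn}(G_k)$ and $\mathrm{tr}(H_k)=\|G_k\|_*$. We set $f^\star=\min f$ and $\Delta_k=f(X_k)-f^\star$, and assume $\Delta_0>0$.

## 2 Related Work

### 2.1 Recent Analyses of Polar Updates

Lau and Su [4] extend the one-step PŁ analysis to other spectral maps. On quadratics $\frac12\mathrm{tr}(X^\top AX)$, the contraction factor $1-\lambda_{\min}(A)/\mathrm{tr}(A)$ is obtained by Shulgin et al. [5] with exact line search and by Jawanpuria et al. [6] with a constant learning rate. In the worst case this again gives order $r\kappa$, and [5] shows that the one-step bound is tight.

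Gonon et al. [7] show that one-step comparisons can misrepresent whole trajectories. Shen et al. [8] use a Lipschitz Hessian to replace the smoothness constant by an average of curvatures along the trajectory. Ma et al. [9] prove condition-free rates for structured problems such as matrix factorization. Beretti et al. [10] study optimal linear rates for Muon with momentum and Newton–Schulz iterations. Our momentum result concerns nuclear norm scaling and holds from every starting point on all smooth convex PŁ functions.

### 2.2 Related First-Order Methods and Proof Techniques

Our first energy is a matrix counterpart of the energies that Goles and Odlyzko [11] and Goles [12] used for sign dynamics with symmetric linear interactions. We add a quantitative matrix estimate and control the error for nonquadratic objectives.

Our lower bound confines the iterates to a ray and builds the function in response to the learning rates. Zhang and Lin [13] use this device for row-normalized Muon. Our function must also satisfy a global PŁ inequality and have a Hölder Hessian.

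Our second energy follows Hamiltonian descent [14] and the Lion-$\mathcal K$ analysis [15]. The closest acceleration result is that of Kim et al. [16], who accelerate dual-space preconditioning by a smooth mirror map using horizon-dependent coefficients. The principle that a smooth preconditioning map permits acceleration is theirs. We analyze the constant-coefficient Nesterov recursion used in Muon, with a map that approximates the PolarGrad update.

## 3 Faster Rates for Polar Gradient Methods

We start from the hypotheses of [3].

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz, and $\|\nabla f(X)\|^2\ge2\mu(f(X)-f^\star)$ for all $X$. All gradients along the run have rank at most $r$. One may always take $r=n$.

### 3.1 A Learning Rate Based on the Trapezoidal Rule

**Definition 3.1 (Trapezoidal defect).** Set
$$e(X,Y)=f(Y)-f(X)-\tfrac12\langle\nabla f(X)+\nabla f(Y),Y-X\rangle,\qquad \omega(h)=\sup_{0<\|X-Y\|\le h}\frac{|e(X,Y)|}{\|X-Y\|^2}.$$

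For $\phi(t)=f(X+t(Y-X))$, integration by parts gives
$$e(X,Y)=\int_0^1(\tfrac12-t)\,\phi''(t)\,dt.\tag{2}$$
Hence $\omega\le L/4$ for every $L$-smooth function. Subtracting a constant from $\phi''$ does not change (2). So $\omega(h)\to0$ as $h\to0$ whenever the Hessian is uniformly continuous.

Write $\eta_k=\gamma_k\mathrm{tr}(H_k)$, so that (1) reads $X_{k+1}=X_k-\eta_kU_k$. We take $\eta_0=\|G_0\|/(4L\sqrt r)$ and
$$\eta_{k+1}=\min\Big\{\eta_k',\ \frac{\|G_{k+1}\|}{4L\sqrt r}\Big\},\qquad \eta_k'=\begin{cases}\eta_k&\text{if }e(X_k,X_{k+1})\le\eta_k\|G_k\|/4,\\ \eta_k/2&\text{otherwise.}\end{cases}\tag{3}$$
Each iteration uses one function value, one gradient and one polar factor. The only parameters are $L$ and $r$.

### 3.2 Convergence Analysis with Exact Polar Factors

**Theorem 3.1 (PolarGrad).** Under Assumption 3.1, the iterates of (1) with the rule (3) satisfy
$$\Delta_k\le3\Delta_0\exp\Big(-\frac1{16}\sum_{j<k}\frac1{\max\{\sqrt r\,\kappa,\ r\omega_j/\mu\}}\Big),\qquad \omega_j=\omega\big(\sqrt{\Delta_j/L}\big).$$

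Since $\omega_j\le L/4$, this contains the $O(r\kappa\log(1/\varepsilon))$ bound of [3] under the same assumptions. If the Hessian is uniformly continuous, the maximum eventually equals $\sqrt r\,\kappa$. The next assumption lets us bound the delay.

**Assumption 3.2.** For some $\alpha\in(0,1]$, the operator norm of $\nabla^2f(X)-\nabla^2f(Y)$ is at most $L_\alpha\|X-Y\|^\alpha$ for all $X,Y$. We set
$$\theta=\frac{2+\alpha}{2+2\alpha},\qquad B=\Big(\frac{L_\alpha}{\mu}\Big(\frac{\Delta_0}{\mu}\Big)^{\alpha/2}\Big)^{1/(1+\alpha)}.$$

**Theorem 3.2 (PolarGrad with a Hölder Hessian).** Under Assumptions 3.1 and 3.2, the same iterates satisfy
$$\Delta_k\le3\Delta_0\exp\Big(-\frac{k-k_0}{16\sqrt r\,\kappa}\Big),\qquad k_0=\frac{18}{\alpha}Br^\theta .$$

A Lipschitz Hessian gives $\theta=3/4$. The rule needs no knowledge of $\mu$, $\alpha$ or $L_\alpha$.

### 3.3 Optimality of the Rank Exponent

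**Definition 3.2.** A *deterministic polar gradient method* takes $X_k-X_{k+1}$ to be a nonnegative combination of matrices $\mathrm{msgn}(M)$, where each $M$ is a nonnegative combination of $G_0,\dots,G_k$. The coefficients may be any deterministic functions of the problem constants and of the values and derivatives of $f$ at $X_0,\dots,X_k$.

This class includes (1) with the rule (3). It also includes the momentum-first, polar-first and heavy-ball methods of [3] without weight decay.

**Theorem 3.3 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Fix $r\ge2$ and $\mu,L,\alpha,L_\alpha,\Delta_0$ with $\kappa,B\ge C$. For every deterministic polar gradient method, there are a function on $\mathbb R^{r\times r}$ satisfying Assumptions 3.1 and 3.2 and a starting point with gap $\Delta_0$ such that
$$\Delta_k>\Delta_0/2\qquad\text{whenever}\qquad k+1\le c\min\{r\kappa,\ Br^\theta\}.$$
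If Assumption 3.2 is dropped, the conclusion holds whenever $k+1\le c\,r\kappa$.

For fixed $\alpha$ and $\kappa,B\ge C$, the optimal worst-case cost of halving the gap is therefore $\Theta(r^\theta)$. The single rule (3) attains it for every $\alpha$.

### 3.4 Convergence Analysis with Nesterov Momentum

In this subsection $r=n$, since a sum of gradients can have larger rank than each gradient.

**Definition 3.3 (Clipped polar factor).** Fix $\rho\ge r$. For $N=\sum_i\sigma_iu_iv_i^\top\ne0$, let $\tau>0$ be the unique solution of $\sum_i(\sigma_i-\tau)_+=\rho\tau$. Set
$$\widetilde U(N)=\sum_i\min\{1,\sigma_i/\tau\}\,u_iv_i^\top,\qquad \nu(N)=\rho\tau.$$
Both are zero when $N=0$.

These approximate the polar factor and the nuclear norm. Suppose $\rho=r/\xi$ with $\xi\in(0,1]$. Then $\tau\le\xi\|N\|_*/r$, so every singular value above $\xi$ times the mean is mapped exactly to one. The inequalities $\nu\ge\|N\|_*-r\tau$ and $\sigma-\sigma^2/\tau\le\tau/4$ give
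$$\frac{\|N\|_*}{1+\xi}\le\nu(N)\le\|N\|_*,\qquad\langle N,\widetilde U(N)\rangle\ge(1-\xi/4)\|N\|_*.$$

Starting from $M_{-1}=0$, we use Nesterov momentum in the form found in Muon:
$$M_k=\beta M_{k-1}+G_k,\qquad N_k=\beta M_k+G_k,\qquad X_{k+1}=X_k-\frac{\nu(N_k)}{L\rho}\,\widetilde U(N_k).\tag{4}$$

**Theorem 3.4 (Accelerated PolarGrad).** Let $f$ be convex and satisfy Assumption 3.1. Fix $s\in(0,r]$ and run (4) with $1-\beta=\frac1{25}\sqrt{s/(\rho\kappa)}$. Suppose that $\|N_j\|_*^2\ge s\|N_j\|^2$ for all $j\le k$, which always holds for $s=1$. Then
$$\Delta_k\le3\Delta_0\Big(1-\frac1{550}\sqrt{\frac{s}{\rho\kappa}}\Big)^k .$$

With $s=1$ and any fixed tolerance $\xi$, the complexity is $O(\sqrt{r\kappa}\log(1/\varepsilon))$. Convexity cannot simply be dropped, because deterministic first-order methods need $\Omega(\kappa\log(1/\varepsilon))$ gradients on smooth PŁ functions [17].

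Clipping is inactive on well-conditioned matrices. This yields an accelerated counterpart of the second bound in [3].

**Corollary 3.5 (Exact polar factors).** Let $f$ be convex and satisfy Assumption 3.1, and fix $\kappa_N\ge1$. Define $N_k$ as in (4) with $1-\beta=1/(25\kappa_N\sqrt\kappa)$, and update
$$U_kH_k=\mathrm{polar}(N_k),\qquad X_{k+1}=X_k-\frac{\mathrm{tr}(H_k)}{Lr(1+\kappa_N)}U_k .$$
If $N_0,\dots,N_k$ have full rank and condition number at most $\kappa_N$, then $\Delta_k\le3\Delta_0\big(1-1/(550\kappa_N\sqrt\kappa)\big)^k$.

The scale $\sqrt{r\kappa}$ is intrinsic to orthogonal updates. Call an increment *orthogonal* if it is a scalar multiple of a matrix with orthonormal columns.

**Proposition 3.6 (Optimal rate for orthogonal increments).** Let $r=n\ge2$.

1. There are an $L$-smooth, $\mu$-strongly convex quadratic and a starting point with the following property. Any sequence with orthogonal increments that satisfies $\Delta_k\le A\Delta_0e^{-k/T}$ for all $k$, with $A,T>0$, has $1+2T\ge\frac12\sqrt{(r-1)\kappa/A}$.
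2. If $m\ge2n$, each step of (4) can be split into two orthogonal increments. In the setting of Theorem 3.4 with $s=1$ and $\rho=r$, the refined sequence satisfies such a bound with $A=O(1)$ and $T=O(\sqrt{r\kappa})$.

## 4 A Unifying Energy View

The descent lemma is most restrictive when the gradient has one large singular value and many tiny ones. A step of spectral length $\eta$ then gains about $\eta\|G\|$ and may lose $L\eta^2r/2$ by overshooting in the other directions. Overshooting also enlarges the gradient, however, and the next step can recover the loss. The energy
$$W(X,\eta)=f(X)-f^\star-\frac\eta2\|\nabla f(X)\|_*$$
discounts this recoverable part. Only the trapezoidal defect remains, and it has order $(\eta\sqrt r)^3$ for a Lipschitz Hessian. Comparing it with $\eta\|G\|$ gives $\eta\sim r^{-3/4}$.

With momentum we instead add a kinetic energy,
$$\mathcal K(N)=\frac1{L\rho}\max_V\{\langle N,V\rangle-R(V)\},\qquad R(V)=\frac12\|V\|_{\rm S}^2+\frac1{2\rho}\|V\|^2 .$$
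Its gradient is the update in (4). Nesterov's correction leaves an error of at most $\|G_{k+1}-G_k\|^2/(2L)$, which convexity and smoothness of $f$ absorb.

## 5 Proofs

We repeatedly use $2\mu\Delta_k\le\|G_k\|^2\le2L\Delta_k$.

### 5.1 Proofs for Section 3.2

**Lemma 5.1.** Let $G=\sum_i\sigma_iu_iv_i^\top$ be a compact SVD, let $G'$ be any matrix of the same size, and put $a_i=u_i^\top\mathrm{msgn}(G')v_i\in[-1,1]$. Then
$$\sum_i\sigma_i^2(1-a_i)\le2\|G-G'\|^2 .$$

*Proof.* For a matrix $A$, let $\widehat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The unit vector $z_i=(u_i,v_i)/\sqrt2$ satisfies $\widehat Gz_i=\sigma_iz_i$ and $z_i^\top\mathrm{sgn}(\widehat{G'})z_i=a_i$.

Let $\Pi$ be the spectral projector of $\widehat{G'}$ for $(-\infty,0]$. Since $I-\mathrm{sgn}(\widehat{G'})\preceq2\Pi$, we have $1-a_i\le2\|\Pi z_i\|^2$. With $D=G-G'$,
$$\sigma_i^2\|\Pi z_i\|^2\le\|(\sigma_iI-\widehat{G'})z_i\|^2=\|\widehat Dz_i\|^2=\tfrac12\big(\|Dv_i\|^2+\|D^\top u_i\|^2\big).$$
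The right-hand sides sum to at most $\|D\|^2$. ∎

*Proof of Theorem 3.1.* Write $g_k=\|G_k\|$, $h_k=\eta_k\sqrt r$, $W_k=W(X_k,\eta_k)$ and $W_k'=W(X_{k+1},\eta_k)$. The rule ensures $4Lh_k\le g_k$, so
$$\|G_{k+1}-G_k\|\le g_k/4,\qquad g_{k+1}\ge3g_k/4\ge3Lh_k,\qquad 8Lh_k^2\le\Delta_k .$$
For $j\in\{k,k+1\}$ we get $\frac{\eta_k}2\|G_j\|_*\le h_kg_j/2\le g_j^2/(6L)\le\Delta_j/3$. Therefore
$$\tfrac23\Delta_k\le W_k\le\Delta_k,\qquad W_k'\ge\tfrac23\Delta_{k+1}.\tag{5}$$

*Step 1: moving the iterate.* Put $e_k=e(X_k,X_{k+1})$. Since $\langle G_k,U_k\rangle=\|G_k\|_*$, Definition 3.1 gives
$$W_k-W_k'=\frac{\eta_k}2\big(\|G_{k+1}\|_*+\langle G_{k+1},U_k\rangle\big)-e_k .$$
Apply Lemma 5.1 with $G=G_{k+1}$ and $G'=G_k$. The expression in parentheses is
$$\sum_i\sigma_i(1+a_i)\ge\frac1{g_{k+1}}\sum_i\sigma_i^2(1+a_i)\ge2g_{k+1}-\frac{2\|G_{k+1}-G_k\|^2}{g_{k+1}}\ge\frac43g_k .$$
Let $I_k=1$ if the test in (3) fails, and $I_k=0$ otherwise. Since $e_k\le Lh_k^2/4$ always holds,
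$$W_k-W_k'\ge\tfrac5{12}\eta_kg_k-I_kLh_k^2/4 .$$

Concavity gives $\sqrt{W_k'}\le\sqrt{W_k}-(W_k-W_k')/(2\sqrt{W_k})$. By (5), $g_k\ge\sqrt{2\mu W_k}$ and $\sqrt{W_k}\ge2\sqrt L\,h_k$. Also $I_kh_k\le2(h_k-h_{k+1})$. Hence
$$\sqrt{W_k'}\le\sqrt{W_k}-\tfrac14\sqrt\mu\,\eta_k+\tfrac18\sqrt L\,(h_k-h_{k+1}).$$

*Step 2: changing the learning rate.* We have $W_{k+1}-W_k'\le(h_k-h_{k+1})g_{k+1}/2$, and $g_{k+1}\le\sqrt{3LW_k'}$ by (5). Concavity again gives
$$\sqrt{W_{k+1}}\le\sqrt{W_k'}+\tfrac{\sqrt3}4\sqrt L\,(h_k-h_{k+1}).$$
Set $\Psi_k=\sqrt{W_k}+\frac35\sqrt L\,h_k$. Since $\frac18+\frac{\sqrt3}4<\frac35$, we obtain
$$\Psi_{k+1}\le\Psi_k-\tfrac14\sqrt\mu\,\eta_k,\qquad\tfrac23\Delta_k\le\Psi_k^2\le\tfrac32\Delta_k,\tag{6}$$
where the second part follows from (5) and $8Lh_k^2\le\Delta_k$.

*Step 3: the learning rate stays large.* Let $j\le k$ be the first index with $\eta_j=\eta_k$. Either $g_j=4Lh_k$, or the test failed at step $j-1$ with $\eta_{j-1}=2\eta_k$. In the second case,
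$$\eta_kg_{j-1}/2<e_{j-1}\le4h_k^2\,\omega(2h_k).$$
In both cases some $i\le k$ satisfies $g_i\le8\eta_k\max\{L\sqrt r,\ r\omega(2h_k)\}$. By (6), $g_i\ge\sqrt{2\mu\Delta_i}\ge\sqrt\mu\,\Psi_i\ge\sqrt\mu\,\Psi_k$. Thus
$$\sqrt\mu\,\Psi_k\le8\eta_k\max\{L\sqrt r,\ r\,\omega(2h_k)\}.\tag{7}$$
Since $2h_k\le\sqrt{\Delta_k/L}$, inequalities (6) and (7) give
$$\Psi_{k+1}\le\Big(1-\frac1{32\max\{\sqrt r\,\kappa,\ r\omega_k/\mu\}}\Big)\Psi_k .$$
Iterating, squaring and using (6) proves the theorem. ∎

*Proof of Theorem 3.2.* Subtracting $\phi''(1/2)$ in (2) gives $\omega(h)\le L_\alpha h^\alpha/4$. Put $b_k=\sqrt\mu\,\Psi_k$. Solving (7) in each of its two cases yields $1/\eta_k\le\varphi(b_k)$, where
$$\varphi(b)=\frac{8L\sqrt r}{b}+2r^\theta\Big(\frac{L_\alpha}b\Big)^{1/(1+\alpha)} .$$
The function $\varphi$ is decreasing, and $b_k-b_{k+1}\ge\mu\eta_k/4$ by (6). Hence $\int_{b_{k+1}}^{b_k}\varphi\ge\mu/4$. Summing over the first $k$ steps gives
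$$k\le32\sqrt r\,\kappa\log\frac{b_0}{b_k}+\frac{8(1+\alpha)}{\alpha\mu}\,r^\theta L_\alpha^{1/(1+\alpha)}b_0^{\alpha/(1+\alpha)} .$$
By (6), $b_0^2\le\frac32\mu\Delta_0$ and $b_0^2/b_k^2\le3\Delta_0/\Delta_k$. So $k\le16\sqrt r\,\kappa\log(3\Delta_0/\Delta_k)+k_0$, which is the claim. ∎

### 5.2 Proofs for Section 3.3

*Proof of Theorem 3.3.* Rescale $f$ by $\Delta_0$ and $X$ by $\sqrt{\Delta_0/\mu}$. We may then assume $\mu=\Delta_0=1$, $L=\kappa$ and $L_\alpha=B^{1+\alpha}$. Put $p=\sqrt{r-1}$ and $X_0=\mathrm{Diag}(1,0,\dots,0)$, and define the linear forms
$$t(X)=-p^{-2}\sum_{i\ge2}X_{ii},\qquad u(X)=X_{11}+t(X).$$
Then $\|\nabla t\|=1/p$ and $\|\nabla u\|\le\sqrt2$. At $X_0-aI$ we have $t=a$ and $u=1$.

*Step 1: a family of functions.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals one on $[\frac34,\infty)$. Fix $c_0\in(0,\frac1{20}]$ with $c_0\sup|\chi'|\le\frac1{10}$. For a small absolute constant $c_1\in(0,1)$, set
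$$\ell^{-1}=c_1\min\{\kappa p^2,\ Bp^{2\theta}\},\qquad K+1=\lfloor c_0/(6\ell)\rfloor .$$
We take $c=c_0c_1/12$, so it suffices to treat $k\le K$. We may assume $K\ge0$.

Given nodes $0=t_0\le\dots\le t_K$, let $d(t)$ be the distance to the nearest node. On gaps of length at most $2\ell$ between consecutive nodes, set $\psi=1$. Elsewhere set $\psi(t)=1-\chi(d(t)/\ell)$. Then:

- $\psi$ is smooth, with $0\le\psi\le1$, $|\psi'|=O(\ell^{-1})$ and $|\psi''|=O(\ell^{-2})$;
- $\psi=1$ within distance $\ell/2$ of every node;
- $\psi=0$ at distance greater than $\ell$ from the nodes.

Define
$$P(t)=3\int_0^t\psi,\qquad f=u^2-\chi(u)P(t).$$
We have $|P|\le6\ell(K+1)\le c_0$ and $f(X_0)=1$.

*Step 2: the assumptions hold.* For $u\le\frac12$ we have $f=u^2$. For $u\ge\frac12$ we have $0.8u^2\le f\le1.2u^2$ and $\partial f/\partial X_{11}\ge1.8u$. Thus $f^\star=0$ and $\|\nabla f\|^2\ge2f$ everywhere.

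The Hessian is
$$(2-\chi''P)\,\nabla u\otimes\nabla u-\chi'P'\,(\nabla u\otimes\nabla t+\nabla t\otimes\nabla u)-\chi P''\,\nabla t\otimes\nabla t .$$
The first term is bounded and Lipschitz with absolute constants. With $\Lambda=1+1/(\ell p)$, the other terms have norm $O(\Lambda/p)$ and Lipschitz constant $O(\Lambda^2/p)$. Since $\min\{1,x\}\le x^\alpha$, their $\alpha$-Hölder constant is $O(\Lambda^{1+\alpha}/p)$. The norm and the Hölder constant of the Hessian are therefore, respectively,
$$O(1+\ell^{-1}p^{-2})=O(1+c_1\kappa),\qquad O(1+\ell^{-1-\alpha}p^{-2-\alpha})=O(1+c_1B^{1+\alpha}).$$
For $c_1$ small and $C$ large, Assumptions 3.1 and 3.2 hold for every choice of nodes.

*Step 3: choosing the nodes.* Near $X_0-t_kI$ we have $f=u^2-P(t_k)-3(t-t_k)$. The number $P(t_k)$ depends only on $t_0,\dots,t_k$. So the value and all derivatives at this point are independent of later nodes. The gradient there is $\mathrm{Diag}(2,p^{-2},\dots,p^{-2})$, which is positive definite.

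Suppose the method has visited $X_j=X_0-t_jI$ for $j\le k$, and give it these values and derivatives. Every polar factor available to it is $I$ or $0$. Its next iterate is therefore $X_0-t_{k+1}I$ for some $t_{k+1}\ge t_k$. This defines the nodes inductively, and the resulting $f$ agrees with all the answers given. Finally, $f(X_k)\ge1-c_0>\frac12$ for $k\le K$.

Without Assumption 3.2, take $\ell^{-1}=c_1\kappa p^2$. ∎

### 5.3 Proofs for Section 3.4

**Lemma 5.2.** The function $\sqrt{\mathcal K}$ is a norm, and $\nabla\mathcal K(N)=\nu(N)\widetilde U(N)/(L\rho)$ is $(1/L)$-Lipschitz. Moreover,
$$\frac{\|N\|_*^2}{4L\rho}\le\mathcal K(N)\le\frac{\|N\|^2}{2L},\qquad\langle A,\nabla\mathcal K(N)\rangle\le2\sqrt{\mathcal K(A)\mathcal K(N)}\quad\text{for all }A .$$

*Proof.* The function $R$ is half a squared norm and is $(1/\rho)$-strongly convex. Its conjugate $R^*=L\rho\,\mathcal K$ is thus half a squared norm with a $\rho$-Lipschitz gradient.

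Let $V=\nu\widetilde U$. The matrix $N-V/\rho=\sum_i(\sigma_i-\tau)_+u_iv_i^\top$ has nuclear norm $\nu=\|V\|_{\rm S}$, and its inner product with $V$ is $\nu^2$. It is therefore a subgradient of $\frac12\|\cdot\|_{\rm S}^2$ at $V$. Hence $N\in\partial R(V)$, which means $V=\nabla R^*(N)$.

For the lower bound on $\mathcal K$, test its definition with $V=\frac12\|N\|_*\mathrm{msgn}(N)$ and use $\rho\ge r$. For the upper bound, use $R(V)\ge\|V\|^2/(2\rho)$. The last inequality holds because the derivative of the norm $\sqrt{\mathcal K}$ in direction $A$ is at most $\sqrt{\mathcal K(A)}$. ∎

*Proof of Theorem 3.4.* Put $\delta=1-\beta\le\frac1{25}$, $\mathcal K_k=\mathcal K(M_k)$ and $E_k=\Delta_k+\mathcal K_k$. Let $V_k=\nabla\mathcal K(N_k)=X_k-X_{k+1}$. Lemma 5.2 gives $\mathcal K(G_k)\le\Delta_k$, so
$$\sqrt{\mathcal K(N_k)}\le\sqrt{\mathcal K_k}+\sqrt{\Delta_k}\le\sqrt{2E_k}.\tag{8}$$

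*Step 1: the energy decreases.* Let $D_k=G_{k+1}-G_k$. Then $M_{k+1}=N_k+D_k$ and $\beta M_k=N_k-G_k$. Smoothness and then convexity of $\mathcal K$ give
$$\mathcal K_{k+1}\le\mathcal K(N_k)+\langle V_k,D_k\rangle+\frac{\|D_k\|^2}{2L}\le\beta^2\mathcal K_k+\langle V_k,G_{k+1}\rangle+\frac{\|D_k\|^2}{2L}.$$
The standard inequality for convex $L$-smooth functions gives
$$\Delta_k\ge\Delta_{k+1}+\langle G_{k+1},V_k\rangle+\frac{\|D_k\|^2}{2L}.$$
Combining the two, we obtain
$$E_{k+1}\le\Delta_k+\beta^2\mathcal K_k\le E_k-\delta\mathcal K_k.\tag{9}$$

*Step 2: a cross term.* Define
$$S_k=\inf_{Y\in\operatorname{argmin}f}\langle M_k,X_k-Y\rangle .$$
Convexity gives $\langle G_j,X_j-Y\rangle\ge\Delta_j$ for every minimizer $Y$. In particular, $S_0\ge\Delta_0$. Lemma 5.2 and (8) give
$$\langle\beta M_k,V_k\rangle\le2\mathcal K_k+2\sqrt{\mathcal K_k\Delta_k}\le4\mathcal K_k+\Delta_k/2 .$$
Expanding $\langle\beta M_k+G_{k+1},X_{k+1}-Y\rangle$ and taking the infimum yields
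$$S_{k+1}-\Delta_{k+1}\ge\beta S_k-4\mathcal K_k-\Delta_k/2 .\tag{10}$$
This also shows that every $S_k$ is finite.

For an upper bound, the hypothesis on $N_k$, Lemma 5.2 and (8) give $\|N_k\|^2\le8L\rho E_k/s$. Also $\|G_k\|^2\le2L\rho E_k/s$, since $s\le\rho$. Hence $\beta\|M_k\|\le3\sqrt{2L\rho E_k/s}$.

The PŁ inequality implies quadratic growth, $\operatorname{dist}(X_k,\operatorname{argmin}f)\le\sqrt{2\Delta_k/\mu}$ [18]. Indeed, along the gradient flow, $\sqrt{2(f-f^\star)/\mu}$ decreases at least as fast as arc length grows. Therefore $\beta S_k\le6E_k\sqrt{\rho\kappa/s}$. Since $\beta\ge\frac{24}{25}$,
$$\delta S_k\le E_k/4 .\tag{11}$$

*Step 3: contraction.* Set $\Phi_k=E_k-\frac\delta5(S_k-\Delta_k)$ and $q=\delta/22\le\frac1{550}$. By (9) and (10), and then by (11),
$$\begin{aligned}(1-q)\Phi_k-\Phi_{k+1}&\ge-qE_k+\frac\delta5\Big(\mathcal K_k+(\tfrac12-q)\Delta_k-(\delta-q)S_k\Big)\\&\ge\frac\delta5\Big(-\frac5{22}+\frac12-q-\frac14\Big)E_k\ \ge\ 0 .\end{aligned}$$
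Finally, $\Phi_0\le E_0\le2\Delta_0$, and $\Phi_k\ge\frac{19}{20}E_k$ by (11). Thus
$$\Delta_k\le E_k\le3\Delta_0(1-q)^k,\tag{12}$$
as claimed. ∎

*Proof of Corollary 3.5.* Take $\rho=r\kappa_N$ and $s=r/\kappa_N$. Suppose $N$ has full rank and condition number at most $\kappa_N$. Then $\tau=\|N\|_*/(\rho+r)$ is at most $\sigma_{\min}(N)$ and solves the equation in Definition 3.3. So $\widetilde U(N)=\mathrm{msgn}(N)$, and (4) coincides with the stated update. Also $\|N\|^2\le\sigma_{\max}(N)\|N\|_*\le\kappa_N\|N\|_*^2/r$. Theorem 3.4 now applies. ∎

*Proof of Proposition 3.6.* For part 1, let $x_1,\dots,x_r$ be the columns of $X$, and take
$$f(X)=\frac\mu2\|x_1\|^2+\frac L2\sum_{j\ge2}\|x_j\|^2 .$$
Start with only the first column nonzero. The last $r-1$ columns of $X_k$ have combined norm at most $\sqrt{2A\Delta_0/L}\,e^{-k/(2T)}$. The spectral length $\eta_k$ of the $k$th increment therefore satisfies
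$$\eta_k\sqrt{r-1}\le2\sqrt{2A\Delta_0/L}\,e^{-k/(2T)} .$$
The first column converges to zero, so $\sum_k\eta_k\ge\sqrt{2\Delta_0/\mu}$. The claim follows from $\sum_ke^{-k/(2T)}\le1+2T$.

For part 2, write $\widetilde U=\widetilde U(N_k)$. Since $m\ge2n$, there is $Z\in\mathbb R^{m\times n}$ with $Z^\top Z=I$ and $Z^\top\widetilde U=0$. The matrices
$$Q_\pm=\widetilde U\pm Z(I-\widetilde U^\top\widetilde U)^{1/2}$$
have orthonormal columns and average $\widetilde U$. Insert the point $X'=X_k-\nu(N_k)Q_+/(2L\rho)$. Smoothness, Lemma 5.2 and (8) give
$$f(X')-f^\star\le2\Delta_k+L\|X'-X_k\|^2\le2\Delta_k+\frac{\|N_k\|_*^2}{4L\rho}\le4E_k .$$
Now use (12). ∎

## 6 Discussion

The bound $r\kappa$ is optimal for deterministic polar gradient methods under smoothness and the PŁ inequality alone. A Lipschitz Hessian lowers the optimal rank exponent to $3/4$. For convex objectives, momentum with a clipped polar factor replaces $r\kappa$ by its square root.

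The results have several limits:

- Unlike the iteration analyzed in [3], our methods need not decrease the loss at every step.
- Theorem 3.3 does not cover randomized rules or line searches with extra oracle calls. It also does not show that the term $\sqrt r\,\kappa\log(1/\varepsilon)$ is necessary.
- Acceleration with the exact polar factor of the momentum is proved only under the conditioning hypothesis of Corollary 3.5.
- As in [3], the assumptions use the Frobenius norm, so the bounds do not establish an advantage over Euclidean methods.

We have not optimized the constants, and we report no experiments.
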